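\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CE}{\mathrm{CE}}

\title{From the Arithmetic to the Harmonic Mean: The Investment Horizon and the Risk Aversion of CRRA Couples in Merton's Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two formulas have been proposed for inferring bargaining power from a couple's portfolio. One sets household risk aversion equal to the weighted arithmetic mean of the spouses' coefficients, and the other to the harmonic mean. I show that they are the two ends of one model. Let two CRRA spouses commit to a plan in Merton's market and jointly consume terminal wealth. Under the equal marginal risk premia criterion, initial household risk aversion falls strictly with the horizon, from the arithmetic mean to the harmonic mean with the same weights. This yields the exact set of weights consistent with an observed risky share. The long-horizon limit does not rest on the criterion. In the same market, take any number of members whose relative risk aversions lie in disjoint compact intervals of positive numbers. Every plan that they all weakly prefer to some division of the wealth approaches, at an exponential rate, the plan of dividing the wealth and investing separately. For CRRA members, convergence also holds in discrete time with finitely valued i.i.d.\ returns as the period length shrinks. For a CRRA couple and a fixed period length, it holds if and only if the return takes two values.
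\end{abstract}

\section{Introduction}

Spouses often differ in risk aversion, yet they hold one portfolio. A researcher who observes the portfolio and both risk aversion coefficients would like to recover the bargaining weights \(\lambda_1\) and \(\lambda_2\). This requires a formula for household risk aversion \(\gamma_h\), and the literature offers two:
\[
\gamma_h=\lambda_1\gamma_1+\lambda_2\gamma_2
\qquad\text{and}\qquad
\frac{1}{\gamma_h}=\frac{\lambda_1}{\gamma_1}+\frac{\lambda_2}{\gamma_2}.
\]
Gu, Peng and Zhang (2024) use the harmonic mean to estimate the gender gap in bargaining power. Harmonic means are familiar from risk sharing with \textit{private} consumption (Wilson, 1968). Aliyev (2026) points out that the formula has no such foundation when the spouses consume a \textit{public} good. He proposes that the household balance the spouses' marginal risk premia, and shows in a one-period model that this gives approximately the arithmetic mean.

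The difference is large. Let the excess return have mean \(0.1\) and volatility \(0.2\) per year, and let two spouses with equal weights have relative risk aversions 2 and 10. The arithmetic mean gives a risky share of 42\%, and the harmonic mean gives 75\%. Now suppose the couple is saving for thirty years. If it holds 42\% throughout, the first spouse is as well off as if she had invested about 43\% of the initial wealth alone. She would rather leave with half of the money, even though she would lose all the benefit of shared consumption. So the one-period answer cannot simply be repeated.

This paper has two goals. The first is to find what the equal marginal risk premia criterion prescribes at every horizon. The second is to find which of its predictions hold regardless of how the spouses bargain.

The first result concerns two CRRA spouses who commit to a plan in the market of Merton (1969) and jointly consume terminal wealth. Their initial household risk aversion is strictly decreasing in the horizon. It starts at the arithmetic mean and converges to the harmonic mean, with the same weights (Proposition \ref{prop_horizon}). Neither spouse's own preferred share depends on the horizon, so the effect comes entirely from their disagreement. In the example, the thirty-year share is at least 60\%. It follows that the two formulas give the endpoints of the set of weights consistent with an observed portfolio (Proposition \ref{prop_ident}). The criterion also keeps the property for which it was designed: the initial share falls with a spouse's risk aversion, provided the partner's coefficient is at least one (Proposition \ref{prop_mono}).

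The second result explains the limit. Over a long horizon, investors with different risk aversion spend almost all of their wealth on nearly disjoint sets of states. A payoff bought for one is then of little value to the other, and the public good becomes in effect a private one. In Merton's market I prove this for any number of members and for general utility functions whose relative risk aversions lie in disjoint compact intervals of positive numbers. Every plan that all members weakly prefer to a division of the wealth converges to separate accounts (Proposition \ref{prop_universal}). No efficiency or bargaining protocol is assumed. Proposition \ref{prop_discrete} treats CRRA members in discrete time with finitely valued i.i.d.\ returns. There the market may be incomplete, and the conclusion holds as the period length goes to zero.

The closest earlier work is on collective investment. Balter and Schweizer (2021) study a planner who averages log certainty equivalents, which turns out to be the objective behind the criterion used here. Among constant risky shares, they obtain the arithmetic mean at every horizon. Desmettre and Steffensen (2023) and Cheng, Liang, Wang and Xia (2025) average the certainty equivalents themselves and study equilibrium without commitment. The latter show that effective risk aversion moves from the arithmetic mean to the \textit{smallest} coefficient as market opportunities grow. Xia (2024) treats a related problem with commitment. Jensen and Nielsen (2016) measure the wealth-equivalent losses of two investors who share a portfolio linearly. Turnpike theorems hold the group's utility function fixed as the horizon grows, and they also select the least risk averse member (Dybvig, Rogers and Back, 1999; see arXiv:2512.00346 for collective investors). In the limit found here, every member keeps an influence equal to his or her weight. I am not aware of an earlier statement of this limit, of the monotone passage between the two means, or of the convergence to separate accounts.

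Section \ref{sec_background} sets out the model. Section \ref{sec_horizon} solves it and draws the implications for empirical work. Section \ref{sec_separate} drops the bargaining criterion. Section \ref{sec_conclusion} summarizes the findings and their limits.

\section{Background}
\label{sec_background}

Initial wealth is one and the safe rate is zero.\footnote{Other constant values only rescale the argument of each utility function. This leaves the range of its relative risk aversion unchanged.} The risky asset has return \(\mu\,dt+\sigma\,dB_t\), where \(\mu,\sigma>0\) and the Brownian motion \(B\) generates all information under the probability \(P\). A \textit{plan} is a progressively measurable risky share \((\alpha_t)_{t\le T}\) with \(\int_0^T\alpha_t^2dt<\infty\) almost surely. It produces a positive wealth process \(X_t\). I write \(X\) for \(X_T\) when no confusion can arise. Let
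\[
\theta=\frac{\mu}{\sigma},\qquad v=\theta^2T,\qquad \xi_t=\exp\left(-\theta B_t-\tfrac12\theta^2t\right),\qquad Z=-\ln\xi_T .
\]
High values of \(Z\) are good states. Under the pricing measure \(dQ=\xi_T\,dP\), the variable \(Z\) is normal with mean \(-v/2\) and variance \(v\).

I use two standard facts (Cox and Huang, 1989). First, every plan has \(\E_Q[X]\le1\), and every positive payoff with \(\E_Q[X]=1\) is produced by a plan. Second, if such a payoff is \(X=f(Z)\) with \(f'/f\) continuous and bounded, then
\begin{equation}
\label{eq_delta}
\alpha_t=\frac{\mu}{\sigma^2}\,\frac{\E_Q[f'(Z)\mid\mathcal F_t]}{\E_Q[f(Z)\mid\mathcal F_t]},
\qquad
\alpha_0=\frac{\mu}{\sigma^2}\E_Q[f'(Z)]=\frac{\mu}{\sigma^2}\,\frac{\E_Q[X(Z+v/2)]}{v}.
\end{equation}
The last equality is Gaussian integration by parts.

Until Section \ref{sec_separate} there are two spouses. They commit to a plan at date zero and both consume \(X\). Spouse \(i\) has CRRA utility \(U_i\) with coefficient \(\gamma_i>0\) and certainty equivalent \(\CE_i\). Unless stated otherwise, \(\gamma_1<\gamma_2\). Alone, spouse \(i\) would hold the constant share \(\alpha_i^\star=\mu/(\gamma_i\sigma^2)\) and obtain a payoff \(X_i^\star\) proportional to \(\xi_T^{-1/\gamma_i}\).

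The \textit{equivalent wealth} \(s_i\) is the amount that spouse \(i\) would need, investing alone, to be as well off as under the household's plan. Under CRRA, \(s_i=\CE_i(X)/\CE_i(X_i^\star)\).

The bargaining weights \(\lambda_1,\lambda_2\) are positive and sum to one. The arithmetic and harmonic means of risk aversion give the shares
\[
\alpha^A=\frac{\mu}{(\lambda_1\gamma_1+\lambda_2\gamma_2)\sigma^2}
\qquad\text{and}\qquad
\alpha^H=\lambda_1\alpha_1^\star+\lambda_2\alpha_2^\star .
\]

\section{Equal Marginal Risk Premia and the Horizon}
\label{sec_horizon}

Aliyev (2026) defines a spouse's marginal risk premium \(\pi_i\) as the initial wealth she would give up for a marginal change in the portfolio. He requires \(\lambda_1\pi_1+\lambda_2\pi_2=0\). In one period there is only one direction in which the portfolio can change. With trading there are many, and I impose his condition on all of them.

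Take a payoff \(X\) of unit cost with \(\E[X^{1-\gamma_i}]<\infty\), and a bounded \(h\) with \(\E_Q[Xh]=0\). Let \(V_i(W,\epsilon)=\E[U_i(WX(1+\epsilon h))]\). At \(W=1\) and \(\epsilon=0\),
\[
\pi_i(h)=-\frac{\partial V_i/\partial\epsilon}{\partial V_i/\partial W}=-\frac{\E[X^{1-\gamma_i}h]}{\E[X^{1-\gamma_i}]}.
\]
The weighted premia sum to zero for every such \(h\) if and only if
\begin{equation}
\label{eq_erp}
\lambda_1\frac{X^{-\gamma_1}}{\E[X^{1-\gamma_1}]}+\lambda_2\frac{X^{-\gamma_2}}{\E[X^{1-\gamma_2}]}=\xi_T .
\end{equation}

\begin{lemma}
\label{lemma_solution}
Equation (\ref{eq_erp}) has exactly one solution. It is the unique maximizer of \(\lambda_1\ln\CE_1+\lambda_2\ln\CE_2\) over all plans, and it gives \(s_i\ge\lambda_i\). Conversely, every Pareto efficient payoff other than \(X_1^\star\) and \(X_2^\star\) solves (\ref{eq_erp}) for some weights.
\end{lemma}
\begin{proof}
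See Appendix \ref{app_horizon}.
\end{proof}

The criterion therefore indexes the interior of the Pareto frontier, in a way that does not depend on how utilities are scaled. Let \(\alpha^\star(T)\) be the initial risky share of the solution, and define household risk aversion by \(\gamma_h(T)=\mu/(\sigma^2\alpha^\star(T))\).

\begin{proposition}
\label{prop_horizon}
Fix \(0<\gamma_1<\gamma_2\) and the weights.
\begin{enumerate}
\item[(i)] The share \(\alpha^\star(T)\) is continuous and strictly increasing in \(T\). It tends to \(\alpha^A\) as \(T\to0\) and to \(\alpha^H\) as \(T\to\infty\). Thus \(\gamma_h(T)\) falls strictly from the arithmetic mean to the harmonic mean.
\item[(ii)] At every horizon,
\[
0<\alpha^H-\alpha^\star(T)\le\frac{\alpha_1^\star-\alpha_2^\star}{\sqrt{2\pi\theta^2T}}.
\]
No constant smaller than \(1/\sqrt{2\pi}\) works for all coefficients, weights and horizons.
\item[(iii)] The equivalent wealth \(s_i(T)\) is strictly decreasing in \(T\). It tends to \(1\) as \(T\to0\) and to \(\lambda_i\) as \(T\to\infty\).
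\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app_horizon}.
\end{proof}

In the example of the introduction, \(\alpha_1^\star-\alpha_2^\star=1\) and \(\theta^2T=7.5\). Part (ii) then gives \(\alpha^\star\ge0.75-0.146\). The Appendix also proves the counterparts of (i) and (ii) for CARA spouses whose premia are paid in sure cash.

\subsection{Intuition}

Let \(w_i\) be the \(i\)-th term on the left of (\ref{eq_erp}), divided by \(\xi_T\). It is the fraction of the price of a state that spouse \(i\) is willing to pay, so \(w_1+w_2=1\). Let \(dR=\xi_TX\,dP\) be the distribution of the household's spending across states. Differentiating (\ref{eq_erp}) in \(Z\) and using (\ref{eq_delta}) gives
\begin{equation}
\label{eq_rep}
\alpha^\star=\frac{\mu}{\sigma^2}\,\E_R\left[\frac{1}{w_1\gamma_1+w_2\gamma_2}\right],
\qquad \E_R[w_i]=\lambda_i .
\end{equation}
Within each state, household risk aversion is an arithmetic mean, because consumption is public. Across states, it is risk tolerance that is averaged. The bargaining weight fixes only the mean of \(w_i\).

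If \(w_i\) is constant, the spouses compromise in every state and (\ref{eq_rep}) equals \(\alpha^A\). If \(w_i\) is always zero or one, each state is left to one spouse and (\ref{eq_rep}) equals \(\alpha^H\). The efficient plan gives the tolerant spouse more say in good states and the cautious spouse more say in bad ones. The proof shows that a longer horizon produces a mean-preserving spread of \(w_i\), which runs from the first case to the second.

\subsection{Identification of the Bargaining Weights}

Suppose a researcher observes \(\gamma_1<\gamma_2\) and an initial share \(\alpha\in(\alpha_2^\star,\alpha_1^\star)\). The two formulas lead to the estimates
\[
\lambda_1^H=\frac{\alpha-\alpha_2^\star}{\alpha_1^\star-\alpha_2^\star}
\qquad\text{and}\qquad
\lambda_1^A=\frac{\gamma_2-\mu/(\sigma^2\alpha)}{\gamma_2-\gamma_1}.
\]

\begin{proposition}
\label{prop_ident}
For each \(T\), exactly one weight \(\lambda_1(T)\) produces the observed share. The map \(T\mapsto\lambda_1(T)\) is a strictly decreasing bijection from \((0,\infty)\) onto \((\lambda_1^H,\lambda_1^A)\), and
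\[
0<\lambda_1(T)-\lambda_1^H\le\frac{1}{\sqrt{2\pi\theta^2T}}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app_horizon}.
\end{proof}

If the horizon is known, the weight is identified. If it is not, the identified set is exactly the open interval between the two estimates. For example, with \(\gamma_1=4\) and \(\gamma_2=8\), a harmonic estimate of \(0.60\) is consistent with every weight in \((0.60,0.75)\) and with no other.

\subsection{Monotonicity in Individual Risk Aversion}

With constant Pareto weights, a household can take more risk when a spouse becomes more risk averse (Aliyev, 2026). The criterion was introduced to remove this effect, so it matters whether it still does when the household can trade. For a single investor, greater risk aversion raises the payoff in bad states and lowers it in good ones (Dybvig and Wang, 2012). The next result gives the same comparison for the couple. Here the coefficients may be in either order, or equal.

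\begin{proposition}
\label{prop_mono}
Fix \(T\), the weights and the coefficient \(\gamma_j\) of one spouse. Let the other coefficient rise from \(\gamma\) to \(\gamma'\), and let \(X\) and \(X'\) be the two solutions of (\ref{eq_erp}).
\begin{enumerate}
\item[(i)] If \(\gamma_j\ge1\), there is a \(z_*\) such that \(X'>X\) when \(Z<z_*\) and \(X'<X\) when \(Z>z_*\). The initial risky share strictly falls.
\item[(ii)] If \(\gamma_j<1\) and \(\gamma_j<\gamma\), then \(X'>X\) for all sufficiently large \(Z\). So the payoff comparison in (i) fails.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app_horizon}.
\end{proof}

\subsection{Literature Implications}

Aliyev (2026) argues that the formula of Gu, Peng and Zhang (2024) understates the weight of the less risk averse spouse. In the present model this is true at every finite horizon. But the error vanishes as the horizon grows, and its bound does not depend on preferences. The arithmetic mean errs in the opposite direction, and its error grows with the horizon. The harmonic formula thus has a foundation under public consumption, and the foundation is Aliyev's own criterion.

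Addoum (2017) uses the expected product of utilities. Aliyev shows that this is the objective of a single CRRA investor with the arithmetic mean coefficient. Applied to the present model, it prescribes the constant share \(\alpha^A\). That plan is Pareto inefficient at every horizon. Its log payoff is linear in \(Z\), whereas the proof of Lemma \ref{lemma_solution} shows that every efficient compromise has a strictly convex log payoff.

\section{Convergence to Separate Accounts}
\label{sec_separate}

I now drop the criterion and the assumption that all consumption is public. There are \(n\ge2\) members with twice continuously differentiable utilities and \(U_i'>0\). An \textit{arrangement} is a plan \(X\) together with consumptions \(0<C_i\le X_T\). This covers public consumption, private consumption and the cases in between.

Given \(e_i>0\), let \(Y^i_t\) be the wealth of member \(i\) when she optimally invests \(e_i\) alone, and let \(\alpha_t^i\) be her risky share. Call an arrangement \textit{acceptable at} \((e_1,\dots,e_n)\) if
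\[
\bar e\equiv\sum_ie_i\ge1
\qquad\text{and}\qquad
\E[U_i(C_i)]\ge\E[U_i(Y_T^i)]\quad\text{for all }i .
\]
When \(\bar e=1\), this says only that nobody would rather leave at date zero with her share of the wealth. Acceptability implies \(e_i\le1\), since \(C_i\le X_T\). The \textit{separate accounts} portfolio has wealth and risky share
\[
Y_t=\sum_iY_t^i,\qquad \beta_t=\sum_i\frac{Y_t^i}{Y_t}\,\alpha_t^i .
\]
For a CRRA couple with \(e_i=\lambda_i\), its initial share is \(\beta_0=\alpha^H\).

\subsection{General Preferences}

\begin{proposition}
\label{prop_universal}
In the market of Section \ref{sec_background}, suppose the relative risk aversion of member \(i\) always lies in a compact interval \(I_i\subset(0,\infty)\), and the intervals are pairwise disjoint. There are positive constants \(K\), \(\kappa\) and, for each \(t\), \(K_t\), depending only on \(\mu\), \(\sigma\) and the intervals, such that the following hold for all \(T\ge1\).
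\begin{enumerate}
\item[(i)] Every acceptable arrangement satisfies
\[
\bar e-1\le K\exp(-\kappa T)
\qquad\text{and}\qquad
\E_Q|X_T-Y_T|\le K\exp(-\kappa T).
\]
\item[(ii)] Every acceptable arrangement satisfies, for \(t\le T\),
\[
\E\left[\min\left\{1,\int_0^t(\alpha_u-\beta_u)^2du\right\}\right]\le K_t\exp(-\kappa T).
\]
\item[(iii)] Let consumption be public, and let \(X\) maximize \(\sum_ic_i\E[U_i(X)]\) for any nonnegative Pareto weights, not all zero, which may depend on \(T\). Then the arrangement is acceptable at the equivalent wealths \(e_i=s_i\), and
\[
\Big|\alpha_0-\sum_is_i\alpha_0^i\Big|\le K\exp(-\kappa T).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app_separate}.
\end{proof}

Part (i) says that the gain from sharing consumption, measured in initial wealth, disappears. Once the outside options are given, nothing is left to bargain over in the limit. Part (ii) says that the household then trades, over any fixed initial period, as if it held separate accounts.

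Part (iii) gives the harmonic estimate a meaning that does not depend on the bargaining model. For any efficient CRRA couple, \(\lambda_1^H-s_1\to0\) and \(s_1+s_2\to1\). In the limit, the risky share reveals how welfare is divided between the spouses, although no private consumption is observed.

\subsection{Discrete Time}

The arithmetic mean was derived in one period with a small risk. I now repeat such a period many times. Periods have length \(\Delta\), and excess returns are independent copies of
\[
\tilde x=\mu\Delta+\sigma\sqrt\Delta\,\tilde\epsilon .
\]
The law of \(\tilde\epsilon\) is fixed, has finite support, and has mean zero and variance one. The period is short enough that \(\tilde x<0\) with positive probability. Plans depend on past returns and keep wealth positive. Members have CRRA utilities with distinct coefficients, and \(\alpha_i^\Delta\) is the constant share that member \(i\) would hold alone. The market is incomplete when \(\tilde\epsilon\) takes more than two values.

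\begin{proposition}
\label{prop_discrete}
In this market, any maximizer of \(\sum_i\lambda_i\ln\CE_i(X)\) is acceptable at \(e_i=\lambda_i\) when consumption is public. Moreover:
\begin{enumerate}
\item[(i)] Along any sequence of acceptable arrangements with \(T\to\infty\) and \(\Delta\to0\), at any relative rates, \(\bar e\to1\). For each fixed \(t\), \(\sum_{k\Delta<t}(\alpha_{k\Delta}-\beta_{k\Delta})^2\Delta\to0\) in probability.
\item[(ii)] Suppose \(\Delta\) is fixed and \(\tilde\epsilon\) takes two values. Along any sequence of acceptable arrangements with \(T\to\infty\), \(\bar e\to1\) and \(\alpha_0-\sum_ie_i\alpha_i^\Delta\to0\). The sum in (i) again tends to zero in probability.
\item[(iii)] Suppose \(\Delta\) is fixed, \(\tilde\epsilon\) takes at least three values and \(n=2\). For any weights there is an \(\eta>0\) such that, at every horizon, some arrangement is acceptable at \(e_i=(1+\eta)\lambda_i\). There are also arrangements acceptable at \(e_i=\lambda_i\) for which \(\alpha_0-\beta_0\) is a nonzero constant independent of \(T\).
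\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app_discrete}.
\end{proof}

So the small-risk approximation that gives the arithmetic mean over one period gives separate accounts over a long horizon, even with an incomplete market. Part (iii) shows that the approximation is needed. At a fixed period length, spouses can gain by insuring each other against risks that the market does not span.

\section{Conclusion}
\label{sec_conclusion}

For a committed CRRA couple that consumes terminal wealth in Merton's market, the choice between the arithmetic and the harmonic mean is a choice of horizon. Initial household risk aversion passes monotonically from the first to the second, and the two formulas bracket the bargaining weight sharply. The long-horizon limit needs much less structure. When members' relative risk aversions lie in disjoint compact ranges, voluntary participation alone forces convergence to separate accounts.

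The model has no labor income or interim consumption. Monotonicity in the horizon is proved for two members only. The rate \(\kappa\) in Proposition \ref{prop_universal} can be small, so at realistic horizons one should solve (\ref{eq_erp}) rather than use either limit. The proof of Lemma \ref{lemma_solution} reduces this to one monotone equation in one unknown.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Addoum, J. M. (2017). Household portfolio choice and retirement. \textit{Review of Economics and Statistics}, 99.
\item Aliyev, A. (2026). Portfolio choice of spouses with heterogeneous risk preferences over shared household consumption. arXiv:2608.12411.
\item Balter, A. G., \& Schweizer, N. (2021). Robust decisions for heterogeneous agents via certainty equivalents. arXiv:2106.13059.
\item Cheng, W., Liang, Z., Wang, S., \& Xia, J. (2025). Equilibrium investment with random risk aversion: (Non-)uniqueness, optimality, and comparative statics. arXiv:2512.00830.
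\item \textit{Convergence rates for portfolio turnpikes in stochastic factor models} (2025). arXiv:2512.00346.
\item Cox, J. C., \& Huang, C.-F. (1989). Optimal consumption and portfolio policies when asset prices follow a diffusion process. \textit{Journal of Economic Theory}, 49.
\item Desmettre, S., \& Steffensen, M. (2023). Equilibrium investment with random risk aversion. \textit{Mathematical Finance}, 33.
\item Dybvig, P. H., Rogers, L. C. G., \& Back, K. (1999). Portfolio turnpikes. \textit{Review of Financial Studies}, 12.
\item Dybvig, P. H., \& Wang, Y. (2012). Increases in risk aversion and the distribution of portfolio payoffs. \textit{Journal of Economic Theory}, 147.
\item Gu, R., Peng, C., \& Zhang, W. (2024). The gender gap in household bargaining power: A revealed-preference approach. \textit{Review of Financial Studies}.
\item Jensen, B. A., \& Nielsen, J. A. (2016). How suboptimal are linear sharing rules? \textit{Annals of Finance}, 12.
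\item Kakutani, S. (1948). On equivalence of infinite product measures. \textit{Annals of Mathematics}, 49.
\item Karlin, S., \& Novikoff, A. (1963). Generalized convex inequalities. \textit{Pacific Journal of Mathematics}, 13.
\item Kittaneh, F., \& Manasrah, Y. (2010). Improved Young and Heinz inequalities for matrices. \textit{Journal of Mathematical Analysis and Applications}, 361.
\item Merton, R. C. (1969). Lifetime portfolio selection under uncertainty: The continuous-time case. \textit{Review of Economics and Statistics}, 51.
\item Wilson, R. (1968). The theory of syndicates. \textit{Econometrica}, 36.
\item Xia, J. (2024). Optimal investment with risk controlled by weighted entropic risk measures. \textit{SIAM Journal on Financial Mathematics}, 15.
\end{list}

\newpage
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Equal Marginal Risk Premia}
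\label{app_horizon}

\subsubsection*{Lemma \ref{lemma_solution}}

\begin{proof}
\textit{Parametrization.} Define \(G:\mathbb R\to\mathbb R\) and \(w:\mathbb R\to(0,1)\) by
\[
\exp(-\gamma_1G(z))+\exp(-\gamma_2G(z))=\exp(-z),
\qquad
w(z)=\frac{1}{1+\exp(-(\gamma_2-\gamma_1)G(z))}.
\]
Write \(\Gamma(w)=\gamma_1w+\gamma_2(1-w)\). Differentiation gives
\begin{equation}
\label{eq_Gw}
G'=\frac1{\Gamma(w)},\qquad w'=\frac{(\gamma_2-\gamma_1)\,w(1-w)}{\Gamma(w)} .
\end{equation}
So \(w\) increases strictly from 0 to 1, \(G\) is strictly convex, and \(G'\), \(G''\) and \(w'\) are bounded.

A solution of (\ref{eq_erp}) has unit cost and satisfies
\begin{equation}
\label{eq_foc}
c_1X^{-\gamma_1}+c_2X^{-\gamma_2}=\xi_T
\end{equation}
for some \(c_1,c_2>0\). Conversely, a unit-cost solution of (\ref{eq_foc}) solves (\ref{eq_erp}) with the weights \(c_i\E[X^{1-\gamma_i}]\), which sum to one.

There is a unique pair \((y_0,z_0)\) with \(c_i=\exp(\gamma_iy_0-z_0)\) for both \(i\). With \(\zeta=Z-z_0\), equation (\ref{eq_foc}) reads \(\ln X=y_0+G(\zeta)\). For each \(z_0\), exactly one \(y_0\) gives unit cost. Under \(R\), the variable \(\zeta\) then has density
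\begin{equation}
\label{eq_density}
\rho_{v,b}(z)\ \propto\ \exp\left(G(z)+bz-\frac{z^2}{2v}\right),
\qquad b=-\frac{z_0}{v}-\frac12 .
\end{equation}
Since \(c_1X^{-\gamma_1}/\xi_T=w(\zeta)\), the weight and the initial share are
\begin{equation}
\label{eq_two}
\lambda_1=\int w\,\rho_{v,b}\,dz,
\qquad
\alpha_0=\frac{\mu}{\sigma^2}\int\frac{\rho_{v,b}}{\Gamma(w)}\,dz .
\end{equation}

\textit{Existence and uniqueness.} The derivative of the first integral in \(b\) is the covariance of \(\zeta\) and \(w(\zeta)\), which is positive. As \(b\to\pm\infty\), the mass of \(\rho_{v,b}\) escapes to \(\pm\infty\), so the integral ranges over all of \((0,1)\). Exactly one \(b\) therefore matches \(\lambda_1\). It is continuous in \(v\) by the implicit function theorem.

\textit{Optimality.} Let \(X\) be the solution and let \(dP_i=X^{1-\gamma_i}dP/\E[X^{1-\gamma_i}]\). Equation (\ref{eq_erp}) says that \(\lambda_1P_1+\lambda_2P_2=R\). For any plan \(X'\), the ratio \(\CE_i(X')/\CE_i(X)\) is the power mean of order \(1-\gamma_i\) of \(X'/X\) under \(P_i\). It is at most the ordinary mean, with equality only if \(X'/X\) is constant. Hence
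\[
\sum_i\lambda_i\frac{\CE_i(X')}{\CE_i(X)}\le\E_R[X'/X]=\E_Q[X']\le1 .
\]
By concavity of the logarithm, \(X\) is the unique maximizer. Taking \(X'=X_i^\star\) gives \(\lambda_i/s_i\le1\).

\textit{Converse.} An efficient plan gives both spouses finite expected utility. Indeed, a plan that gives one of them \(-\infty\) is dominated by the other's own optimum. The set of real pairs lying weakly below the utility pair of some plan is convex. So an efficient plan maximizes \(c_1\E[U_1]+c_2\E[U_2]\) for some nonzero \(c\ge0\). If one weight is zero, the plan is \(X_1^\star\) or \(X_2^\star\). Otherwise, rescale \(c\) so that the solution of (\ref{eq_foc}) has unit cost. By strict concavity that solution is the only maximizer.
\end{proof}

\subsubsection*{Proposition \ref{prop_horizon}}

\begin{proof}
Let \(\rho_v\) be the density (\ref{eq_density}) with \(b\) chosen to match \(\lambda_1\), and let \(\E_v\) denote integration against it.

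\textit{Step 1: a longer horizon spreads \(w\).} The argument is a sign-change comparison of the kind used by Karlin and Novikoff (1963). Let \(v<v'\). Then \(\ln(\rho_{v'}/\rho_v)\) is a strictly convex quadratic. Both densities integrate to one, so the quadratic is negative somewhere. It therefore has two roots \(z_1<z_2\), and \(\rho_{v'}-\rho_v\) is negative between them and positive outside.

Let \(\varphi\) be continuous and strictly convex on \([0,1]\). Let \(\ell\) be the affine function that agrees with \(\varphi\) at \(w(z_1)\) and \(w(z_2)\). Then \((\varphi-\ell)(w(z))\) has the same sign as \(\rho_{v'}(z)-\rho_v(z)\). Also \(\E_{v'}[\ell(w)]=\E_v[\ell(w)]=\ell(\lambda_1)\). Therefore
\begin{equation}
\label{eq_spread}
\E_{v'}[\varphi(w)]-\E_v[\varphi(w)]=\int(\varphi-\ell)(w)\,(\rho_{v'}-\rho_v)\,dz>0 .
\end{equation}
Taking \(\varphi=1/\Gamma\) in (\ref{eq_two}) shows that \(\alpha^\star\) is strictly increasing. It is continuous because \(b\) is.

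\textit{Step 2: short horizons.} Since \(G''\) is bounded, \(-(\ln\rho_v)''\ge1/(2v)\) for small \(v\). Let \(m\) be the mode of \(\rho_v\). Integration by parts gives
\[
1=\E_v[-(\zeta-m)(\ln\rho_v)'(\zeta)]\ge\frac{\E_v[(\zeta-m)^2]}{2v}.
\]
As \(w\) is Lipschitz, its variance tends to zero as \(v\to0\). So the law of \(w\) converges to the point mass at \(\lambda_1\), and \(\alpha^\star\to\alpha^A\).

\textit{Step 3: long horizons.} Fix any point \(u\). The function \(\ln\rho_v(z)+(z-u)^2/(2v)\) is convex in \(z\), so it lies above its tangent at \(u\). If \(k\) is the slope of that tangent,
\[
1\ge\rho_v(u)\int\exp\left(k(z-u)-\frac{(z-u)^2}{2v}\right)dz\ge\rho_v(u)\sqrt{2\pi v}.
\]
Since \(\int w'dz=1\), it follows that \(0<\E_v[w']\le1/\sqrt{2\pi v}\). Next, (\ref{eq_Gw}) gives the identity
\[
\frac{w}{\gamma_1}+\frac{1-w}{\gamma_2}-\frac1{\Gamma(w)}
=\frac{(\gamma_2-\gamma_1)^2w(1-w)}{\gamma_1\gamma_2\Gamma(w)}
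=\left(\frac1{\gamma_1}-\frac1{\gamma_2}\right)w' .
\]
Taking expectations,
\[
\alpha^H-\alpha^\star=(\alpha_1^\star-\alpha_2^\star)\,\E_v[w'] .
\]
This proves the bound in (ii) and completes (i). By (\ref{eq_Gw}), also \(\E_v[w(1-w)]\to0\) as \(v\to\infty\). So the law of \(w\) converges to the law on \(\{0,1\}\) with mean \(\lambda_1\).

\textit{Step 4: the constant.} Multiply both coefficients by \(L\). This leaves \(w\) unchanged and replaces \(G\) by \(G/L\). Choose the weight that corresponds to \(b=0\). By dominated convergence,
\[
\lim_{L\to\infty}\sqrt{2\pi v}\,\E_v[w']=\int w'(z)\exp\left(-\frac{z^2}{2v}\right)dz .
\]
The right side tends to one as \(v\to\infty\).

\textit{Step 5: equivalent wealth.} Here \(w_1=w\) and \(w_2=1-w\). The payoff \(w_i^{1/\gamma_i}X=(c_i/\xi_T)^{1/\gamma_i}\) equals \(k_iX_i^\star\), where \(k_i=\E_v[w_i^{1/\gamma_i}]\) is its cost. Hence \(c_i\E[(k_iX_i^\star)^{1-\gamma_i}]=k_i\), while \(c_i\E[X^{1-\gamma_i}]=\lambda_i\). For \(\gamma_i\ne1\), dividing gives \((s_i/k_i)^{1-\gamma_i}=\lambda_i/k_i\), or
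\[
s_i=\lambda_i^{1/(1-\gamma_i)}\left(\E_v\big[w_i^{1/\gamma_i}\big]\right)^{\gamma_i/(\gamma_i-1)} .
\]
If \(\gamma_i>1\), the integrand is strictly concave in \(w\) and the outer exponent is positive. If \(\gamma_i<1\), the integrand is strictly convex and the exponent is negative. For \(\gamma_i=1\) we have \(w_i=\lambda_i/(\xi_TX)\), and so
\[
\ln s_i=\E[\ln(\xi_TX)]=-\E_v\left[\frac{w_i}{\lambda_i}\ln\frac{w_i}{\lambda_i}\right].
\]
In each case (\ref{eq_spread}) shows that \(s_i\) is strictly decreasing. The limiting laws in Steps 2 and 3 give the limits \(1\) and \(\lambda_i\).
\end{proof}

\subsubsection*{CARA Preferences}

Let absolute risk aversions be \(A_1<A_2\), let payoffs take either sign, and let premia be paid in sure cash. The criterion becomes \(\sum_i\lambda_i\exp(-A_iX)/\E[\exp(-A_iX)]=\xi_T\), with \(\E_Q[X]=1\). Define \(G\), \(w\) and \(\Gamma\) with \(A_i\) in place of \(\gamma_i\). Then \(X=y_0+G(\zeta)\) and \(\lambda_1=\E_Q[w(\zeta)]\), and the initial risky investment is \((\mu/\sigma^2)\E_Q[1/\Gamma(w(\zeta))]\). Under \(Q\), the density of \(\zeta\) is (\ref{eq_density}) without the term \(G(z)\). Steps 1--4 apply to this density without change.

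\subsubsection*{Proposition \ref{prop_ident}}

\begin{proof}
Fix \(v\). By the argument in Lemma \ref{lemma_solution}, both expressions in (\ref{eq_two}) are continuous and strictly increasing in \(b\). Their ranges are \((0,1)\) and \((\alpha_2^\star,\alpha_1^\star)\). So the share is an increasing bijection of the weight, and \(\lambda_1(T)\) is well defined. The share also increases strictly in \(T\), so \(\lambda_1(T)\) is strictly decreasing.

By Proposition \ref{prop_horizon}(i), a weight \(\lambda_1\) produces \(\alpha\) at some horizon if and only if \(\alpha^A<\alpha<\alpha^H\) at that weight. This is the condition \(\lambda_1^H<\lambda_1<\lambda_1^A\). Finally, \(\alpha^H-\alpha=(\lambda_1-\lambda_1^H)(\alpha_1^\star-\alpha_2^\star)\), so the bound follows from Proposition \ref{prop_horizon}(ii).
\end{proof}

\subsubsection*{Proposition \ref{prop_mono}}

\begin{proof}
The solutions satisfy \(M(X)=\xi_T=\widehat M(X')\), where
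\[
M(x)=cx^{-\gamma_j}+dx^{-\gamma},\qquad \widehat M(x)=c'x^{-\gamma_j}+d'x^{-\gamma'} .
\]
All coefficients are positive, with \(c=\lambda_j/\E[X^{1-\gamma_j}]\) and \(c'=\lambda_j/\E[(X')^{1-\gamma_j}]\). This includes the case of identical spouses, whose solution is their common optimum.

Say that a payoff is \textit{flatter} than \(X\) if it is above \(X\) for \(Z<z_*\) and below \(X\) for \(Z>z_*\), for some \(z_*\). I use three facts.
\begin{enumerate}
\item[(a)] If \(x^p(\widehat M(x)-M(x))\) is strictly decreasing for some \(p\), then \(X'\) is flatter than \(X\). Indeed, \(X'-X\) has the sign of \(\widehat M(X)-M(X)\). It takes both signs because the two payoffs have equal cost.
\item[(b)] If a unit-cost payoff \(X''\) is flatter than \(X\) and \(\psi\) is strictly increasing, then \(\E_Q[\psi(Z)(X''-X)]<0\) whenever the expectation is finite. To see this, subtract \(\psi(z_*)\) from \(\psi\).
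\item[(c)] For fixed preferences, \(\CE_j\) at the solution is nondecreasing in \(\lambda_j\). This follows from the maximization in Lemma \ref{lemma_solution} by revealed preference.
\end{enumerate}
By (b) and (\ref{eq_delta}), a flatter solution has a lower initial share. So for (i) it is enough to show that \(X'\) is flatter than \(X\).

If \(\gamma\le\gamma_j\le\gamma'\), then (a) applies with \(p=\gamma_j\). In the other cases,
\[
x^{\gamma}(\widehat M(x)-M(x))=(c'-c)x^{\gamma-\gamma_j}-d+d'x^{\gamma-\gamma'},
\]
so it suffices to show that
\begin{equation}
\label{eq_sign}
(c'-c)(\gamma-\gamma_j)\le0 .
\end{equation}
Define \(X''\) by \(c(X'')^{-\gamma_j}+d''(X'')^{-\gamma'}=\xi_T\), with \(d''>0\) chosen to give unit cost. Such a \(d''\) exists, because the cost is continuous in \(d''\), is below one at \(d''=0\), and is unbounded. By the argument in (a), \(X''\) is flatter than \(X\). It solves (\ref{eq_erp}) for the new preferences at the weight \(\lambda_j''=c\,\E[(X'')^{1-\gamma_j}]\). Since \(\gamma_j\ge1\), the moment of order \(1-\gamma_j\) of a payoff is a nonincreasing function of its \(\CE_j\).

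Suppose \(\gamma_j<\gamma\). Then \(cX^{-\gamma_j}/\xi_T\) is strictly increasing in \(Z\). By concavity and (b),
\begin{equation}
\label{eq_worse}
c\,\E[U_j(X'')-U_j(X)]\le\E_Q\left[\frac{cX^{-\gamma_j}}{\xi_T}(X''-X)\right]<0 .
\end{equation}
So \(\CE_j(X'')<\CE_j(X)\), and hence \(\lambda_j''\ge\lambda_j\). By (c), \(\CE_j(X')\le\CE_j(X'')<\CE_j(X)\). Thus \(c'\le c\).

Suppose \(\gamma_j>\gamma'\). Then \(c(X'')^{-\gamma_j}/\xi_T\) is strictly decreasing in \(Z\), and
\[
c\,\E[U_j(X)-U_j(X'')]\le\E_Q\left[\frac{c(X'')^{-\gamma_j}}{\xi_T}(X-X'')\right]<0 .
\]
So \(\lambda_j''\le\lambda_j\), and \(\CE_j(X')\ge\CE_j(X'')>\CE_j(X)\). Thus \(c'\ge c\). In both cases (\ref{eq_sign}) holds, which proves (i).

For (ii), suppose \(c'\le c\). Then (\ref{eq_sign}) holds and \(X'\) is flatter than \(X\). Inequality (\ref{eq_worse}), with \(X'\) in place of \(X''\), gives \(\CE_j(X')<\CE_j(X)\). Since \(\gamma_j<1\), this implies \(c'>c\), a contradiction. So \(c'>c\), and \(\widehat M(x)>M(x)\) for all large \(x\).
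\end{proof}

\subsection{Separate Accounts}
\label{app_separate}

The next lemma applies to both markets. A \textit{deflator} is a positive process that starts at one and whose product with the wealth of any plan is a supermartingale. In both markets, each member has a deflator \(\xi^i\) such that \(\xi^iY^i\) is a martingale and \(U_i'(Y_T^i)\) is proportional to \(\xi_T^i\), and \(\E[U_i(Y_T^i)]\) is finite. This is checked in the two proofs below. Fix a reference deflator \(\xi\) and define
\[
O_t^{ij}=\E[\xi_t\min\{Y_t^i,Y_t^j\}],\qquad
J_t^i=\E[(\xi_t^i-\xi_t)^+Y_t^i],\qquad
D_t=1+\bar e-2\,\E[\xi_t\sqrt{X_tY_t}].
\]
The first quantity is the overlap between two members' spending. The second measures disagreement about state prices. The third bounds the distance from separate accounts:
\begin{equation}
\label{eq_D}
D_t\ge\E\big[\xi_t(\sqrt{X_t}-\sqrt{Y_t})^2\big]\ge0 .
\end{equation}
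It is nondecreasing in \(t\), because the geometric mean of two nonnegative supermartingales is a supermartingale. The use of Hellinger integrals to detect singular measures goes back to Kakutani (1948).

\begin{lemma}
\label{lemma_key}
Suppose every member's relative risk aversion is at least \(g\in(0,\frac12]\). For every acceptable arrangement and every date \(t\le T\),
\begin{equation}
\label{eq_key}
(1-g)(\bar e-1)+gD_t\le\Omega_t\equiv\sum_{i<j}(O_t^{ij})^g+\sum_i(J_t^i)^g .
\end{equation}
Moreover, if \(A_t\ge0\) satisfies \(\E[\xi_t\sqrt{X_tY_t}\exp(A_t)]\le\sqrt{\bar e}\), then
\begin{equation}
\label{eq_shares}
\big(\E[\min\{1,A_t\}]\big)^2\le\left(\tfrac12D_t+\sqrt{\bar eD_t}\right)\E\left[\frac1{\xi_tY_t}\right].
\end{equation}
\end{lemma}

\begin{proof}
The function \(x^gU_i'(x)\) is nonincreasing. Integrating from \(y\) to \(x\) gives, for all \(x,y>0\),
\[
U_i(x)-U_i(y)\le U_i'(y)\,\frac{x^{1-g}y^g-y}{1-g}.
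\]
Put \(x=X_T\) and \(y=Y_T^i\), and take expectations. The left side is nonnegative by acceptability, since \(C_i\le X_T\). Also \(\E[\xi_T^iY_T^i]=e_i\). Hence
\[
e_i\le\E[\xi_T^iX_T^{1-g}(Y_T^i)^g]\le\E[\xi_t^iX_t^{1-g}(Y_t^i)^g]\le\E[\xi_tX_t^{1-g}(Y_t^i)^g]+(J_t^i)^g .
\]
The second inequality is the conditional H\"older inequality for the supermartingales \(\xi^iX\) and \(\xi^iY^i\). The third is H\"older's inequality together with \(\E[(\xi_t^i-\xi_t)^+X_t]\le1\).

Every account other than the largest is the smaller one in its pair with the largest. So
\[
\sum_i(Y_t^i)^g\le Y_t^g+\sum_{i<j}\min\{Y_t^i,Y_t^j\}^g .
\]
Summing over members and using H\"older's inequality again,
\[
\bar e\le\E[\xi_tX_t^{1-g}Y_t^g]+\Omega_t .
\]
The weighted arithmetic-geometric mean inequality gives \(x^{1-g}y^g\le(1-2g)x+2g\sqrt{xy}\). This is the refinement of Young's inequality in Kittaneh and Manasrah (2010). Therefore \(\bar e\le1-2g+g(1+\bar e-D_t)+\Omega_t\), which is (\ref{eq_key}).

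For the second claim, use \(A_t\le\exp(A_t)-1\) and \(\sqrt{\bar e}\le(1+\bar e)/2\) to get \(\E[\xi_t\sqrt{X_tY_t}\,A_t]\le D_t/2\). By (\ref{eq_D}) and the Cauchy--Schwarz inequality, \(\E[\xi_t|Y_t-\sqrt{X_tY_t}|]\le\sqrt{\bar eD_t}\). Thus
\[
\E[\xi_tY_t\min\{1,A_t\}]\le\tfrac12D_t+\sqrt{\bar eD_t}.
\]
Since \(\min\{1,A_t\}\le\sqrt{\min\{1,A_t\}}\), one more use of the Cauchy--Schwarz inequality gives (\ref{eq_shares}).
\end{proof}

\subsubsection*{Proposition \ref{prop_universal}}

\begin{proof}
Let \(g\in(0,\frac12]\) be a lower bound for all the intervals. Let \(\delta>0\) be the smallest distance between two of the reciprocal intervals \(\{1/\gamma:\gamma\in I_i\}\).

The bounds on risk aversion imply that \(U_i'\) maps \((0,\infty)\) onto itself and that \(U_i\) has at most power growth at zero and infinity. So \(Y_T^i=f_i(Z)\), where \(U_i'(f_i(z))\) is proportional to \(\exp(-z)\), and expected utility is finite. The slope of \(\ln f_i\) lies in the \(i\)-th reciprocal interval. We may take \(\xi^i=\xi\) for all \(i\), so that \(J_t^i=0\).

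\textit{Overlap.} Take two members, labeled so that \((\ln f_i)'\ge a\) and \((\ln f_j)'\le a-\delta\) for some \(a\). The two functions meet at a single point \(z_0\), with common value \(y\). Put
\[
F_1=y\exp(a(Z-z_0)),\qquad F_2=y\exp((a-\delta)(Z-z_0)).
\]
On each side of \(z_0\), both \(F_1\) and \(F_2\) lie between \(Y_T^i\) and \(Y_T^j\). Hence \(\E_Q[F_1]\) and \(\E_Q[F_2]\) are at most \(e_i+e_j\le2\). Since \(Z\) is normal with variance \(v\),
\[
O_T^{ij}\le\E_Q\big[\sqrt{F_1F_2}\big]=\exp(-\delta^2v/8)\sqrt{\E_Q[F_1]\,\E_Q[F_2]}\le2\exp(-\delta^2v/8).
\]
Lemma \ref{lemma_key} now gives
\begin{equation}
\label{eq_rate}
(1-g)(\bar e-1)+gD_T\le n^2\exp(-2\kappa T),\qquad\kappa=\frac{g\delta^2\theta^2}{16}.
\end{equation}

\textit{Part (i).} Both terms on the left of (\ref{eq_rate}) are nonnegative, and \(\bar e\le n\). By (\ref{eq_D}) and the Cauchy--Schwarz inequality, \(\E_Q|X_T-Y_T|\le(1+\sqrt{\bar e})\sqrt{D_T}\).

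\textit{Part (ii).} Let \(A_t=(\sigma^2/8)\int_0^t(\alpha_u-\beta_u)^2du\). By It\^o's formula, \(\sqrt{X_tY_t}\exp(A_t)\) is a positive local martingale under \(Q\) that starts at \(\sqrt{\bar e}\). So (\ref{eq_shares}) applies. By (\ref{eq_delta}), \(0\le\beta_u\le\mu/(g\sigma^2)\). The process \(\xi Y\) is therefore \(\bar e\) times a stochastic exponential with volatility \(|\sigma\beta_u-\theta|\le\theta/g\). It follows that \(\E[1/(\xi_tY_t)]\le\exp(\theta^2t/g^2)\). Now use \(D_t\le D_T\) and (\ref{eq_rate}), and replace \(\kappa\) by \(\kappa/2\).

\textit{Part (iii).} The relative risk aversion of \(\sum_ic_iU_i\) is an average of the members' relative risk aversions. So \(X=f(Z)\) with \(0<f'/f\le1/g\), and every member's expected utility is finite. The utility of investing \(e_i\) alone is continuous and strictly increasing in \(e_i\), and tends to \(U_i(0+)\) as \(e_i\to0\). So \(s_i\in(0,1]\) is well defined. Set \(e_i=s_i\). If \(\bar e<1\), the unit-cost payoff \(Y_T/\bar e\) would make every member strictly better off, contradicting optimality. Hence the arrangement is acceptable.

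Let \(N=(Z+v/2)/\sqrt v\), which is standard normal under \(Q\). Put \(m^2=\E_Q[XN^2]\). Gaussian integration by parts and the Cauchy--Schwarz inequality give
\[
m^2=1+\sqrt v\,\E_Q[f'(Z)N]\le1+\frac{\sqrt v}{g}\,m .
\]
So \(m\le1+\sqrt v/g\). The same bound holds with \(Y_T/\bar e\) in place of \(X\). By (\ref{eq_delta}) and (\ref{eq_D}),
\[
\Big|\alpha_0-\sum_is_i\alpha_0^i\Big|
=\frac{\mu}{\sigma^2}\frac{|\E_Q[(X-Y_T)N]|}{\sqrt v}
\le\frac{\mu}{\sigma^2}\,(1+\sqrt{\bar e})\left(\frac1{\sqrt v}+\frac1g\right)\sqrt{D_T}.
\]
The claim follows from (\ref{eq_rate}), since \(v\ge\theta^2\).
\end{proof}

\subsection{Discrete Time}
\label{app_discrete}

\subsubsection*{Proposition \ref{prop_discrete}}

\begin{proof}
Let \(X\) maximize \(\sum_j\lambda_j\ln\CE_j\), with positive weights that sum to one. The payoff \((1-p)X+pX_i^\star\) is attainable for \(p\in[0,1]\), and each \(\CE_j\) is concave. So
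\[
\sum_j\lambda_j\ln\big[(1-p)\CE_j(X)+p\,\CE_j(X_i^\star)\big]
\]
is largest at \(p=0\). Differentiating there gives \(\sum_j\lambda_j\CE_j(X_i^\star)/\CE_j(X)\le1\). Hence \(s_i\ge\lambda_i\), which is the first claim.

The share \(\alpha_i^\Delta>0\) is the unique solution of \(\E[\tilde x(1+\alpha\tilde x)^{-\gamma_i}]=0\). Let
\[
m_i=\frac{(1+\alpha_i^\Delta\tilde x)^{-\gamma_i}}{\E[(1+\alpha_i^\Delta\tilde x)^{-\gamma_i}]},
\]
and let \(\xi_t^i\) be the product of these factors over the periods up to \(t\). Since \(\E[m_i]=1\) and \(\E[m_i\tilde x]=0\), these deflators have the properties needed in Lemma \ref{lemma_key}. Take \(\xi=\xi^1\) and \(g=\min\{\frac12,\gamma_1,\dots,\gamma_n\}\). Dates are rounded up to multiples of \(\Delta\).

For two shares \(a,a'\) that keep wealth positive, define
\[
H(a,a')=\E\left[m_1\sqrt{(1+a\tilde x)(1+a'\tilde x)}\right]
=1-\frac{(a-a')^2}{2}\,\E\left[\frac{m_1\tilde x^2}{(\sqrt{1+a\tilde x}+\sqrt{1+a'\tilde x})^2}\right].
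\]
Since \(e_i\le1\) and a minimum is at most a geometric mean,
\begin{equation}
\label{eq_overlap}
O_t^{ij}\le H(\alpha_i^\Delta,\alpha_j^\Delta)^{t/\Delta}.
\end{equation}

\textit{Part (i).} For each \(\alpha\), \(\E[\tilde x(1+\alpha\tilde x)^{-\gamma_i}]/\Delta\to\mu-\gamma_i\alpha\sigma^2\) as \(\Delta\to0\). The left side is decreasing in \(\alpha\), so \(\alpha_i^\Delta\to\alpha_i^\star\). It follows that
\[
m_i=1-\theta\sqrt\Delta\,\tilde\epsilon+o(\sqrt\Delta),\qquad
\E[m_im_j]=1+\E[(m_i-1)(m_j-1)]=1+\theta^2\Delta+o(\Delta).
\]
Fix \(t\). Then \(\E[\xi_t^i\xi_t^j]\to\exp(\theta^2t)\) for all \(i\) and \(j\), and so \(\E[(\xi_t^i-\xi_t)^2]\to0\). Also \(\E[(Y_t^i)^2]\le(1+O(\Delta))^{t/\Delta}\) is bounded. Hence \(J_t^i\to0\).

Next, \(H(\alpha_i^\Delta,\alpha_j^\Delta)=1-(\alpha_i^\star-\alpha_j^\star)^2\sigma^2\Delta/8+o(\Delta)\). By (\ref{eq_key}) and (\ref{eq_overlap}),
\[
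\limsup\big[(1-g)(\bar e-1)+gD_t\big]\le\sum_{i<j}\exp\left(-\frac{g(\alpha_i^\star-\alpha_j^\star)^2\sigma^2t}{8}\right).
\]
This holds for every \(t\), because \(T\to\infty\). The left side is nondecreasing in \(t\), and the right side tends to zero as \(t\to\infty\). So \(\bar e\to1\), and \(D_t\to0\) for each fixed \(t\).

It remains to compare the shares. For small \(\Delta\), every value of \(\tilde x\) has probability at least some \(q>0\) under the measure \(m_1dP\), where \(q\) does not depend on \(\Delta\). A positive gross return \(1+a\tilde x\) has mean one under this measure, so it is at most \(1/q\). Also \(\E[m_1\tilde x^2]/\Delta\to\sigma^2\). Hence there is a \(c>0\), independent of \(\Delta\), such that
\begin{equation}
\label{eq_H}
H(a,a')\le1-c\Delta(a-a')^2\le\exp(-c\Delta(a-a')^2).
\end{equation}
Let \(A_t=c\sum_{k\Delta<t}(\alpha_{k\Delta}-\beta_{k\Delta})^2\Delta\). By (\ref{eq_H}), \(\xi_t\sqrt{X_tY_t}\exp(A_t)\) is a supermartingale, so (\ref{eq_shares}) applies.

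Some member has \(e_i\ge1/n\). For that member, the factor \(r=m_1(1+\alpha_i^\Delta\tilde x)\) has mean one and equals \(1+O(\sqrt\Delta)\). So \(\E[1/r]=1+\E[(r-1)^2/r]=1+O(\Delta)\). Since \(Y_t\ge Y_t^i\), the expectation \(\E[1/(\xi_tY_t)]\le n(1+O(\Delta))^{t/\Delta}\) is bounded. Therefore \(A_t\to0\) in probability.

\textit{Part (ii).} With two return values, the conditions \(\E[m_i]=1\) and \(\E[m_i\tilde x]=0\) determine \(m_i\). So all the \(m_i\) coincide and \(J_t^i=0\). Their common value is not constant, because \(\mu>0\). Distinct coefficients therefore give distinct shares \(\alpha_i^\Delta\), and \(H(\alpha_i^\Delta,\alpha_j^\Delta)<1\). By (\ref{eq_key}) and (\ref{eq_overlap}) at \(t=T\), we get \(\bar e\to1\) and \(D_T\to0\).

Inequality (\ref{eq_H}) holds for the fixed \(\Delta\) with some \(c>0\), so (\ref{eq_shares}) gives convergence of the sum as before. Moreover,
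\[
D_T\ge D_\Delta\ge2\sqrt{\bar e}\,\big(1-H(\alpha_0,\beta_0)\big)\ge2c\Delta(\alpha_0-\beta_0)^2 .
\]
Since \(\beta_0=\sum_ie_i\alpha_i^\Delta/\bar e\), the claim about \(\alpha_0\) follows.

\textit{Part (iii).} View \(\ln(m_1/m_2)\) as a function of the return \(x\), on the interval spanned by its values. Its derivative has the sign of
\[
\gamma_2\alpha_2^\Delta-\gamma_1\alpha_1^\Delta+(\gamma_2-\gamma_1)\alpha_1^\Delta\alpha_2^\Delta\,x ,
\]
which vanishes at most once. So \(m_1=m_2\) at no more than two values of the return, and \(\E[(m_1-m_2)^2]>0\).

Choose a number \(k\) strictly between \(\E[m_2(m_1-m_2)]\) and \(\E[m_1(m_1-m_2)]\), and let \(h=m_1-m_2-k\). Then \(\E[m_1h]>0>\E[m_2h]\). Start with separate accounts of sizes \(\lambda_1\) and \(\lambda_2\). After the first period, move the amount \(ph\) from the second account to the first. From then on, let each spouse manage and consume her own account.

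For small \(p>0\), both accounts stay positive, and each spouse's certainty equivalent of her account at date \(\Delta\) rises strictly. By CRRA and independence, her terminal certainty equivalent rises by the same factor, whatever the horizon. This gives \(\eta\). The gains are strict, so they survive a small fixed change in the first spouse's first-period share. That change makes \(\alpha_0-\beta_0\) a nonzero constant, and the arrangement remains acceptable at \(e_i=\lambda_i\).
\end{proof}

\end{document}
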